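# A Short Pathwise Proof for Sequential Nonparametric Detection of Anomalous Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the sequential tests of Sreenivasan and Bhashyam for finding anomalous streams among $S\ge3$ independent data streams with unknown distributions. The tests estimate the squared maximum mean discrepancy $\Delta>0$ between the typical and anomalous distributions, using a kernel with values in $[0,K]$. We give a short proof of all four of their theorems. For exactly one anomaly, these are almost sure termination, consistency, and exponential consistency with the first-order growth of the stopping time. For at most $A<S/2$ anomalies, the result is consistency when the time-out is long enough relative to $\Delta$. The proof rests on one random variable, the largest excess of the scaled estimation error over a straight line. A geometric series shows that this variable has an exponential moment, and the theorems follow from elementary inequalities on each sample path. A separate short argument improves the delay constant for one anomaly from $32K^2/\Delta^2$ to $2K/\Delta$.**

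## I. Introduction

In outlier hypothesis testing, most of the observed data streams follow a distribution $p$, a few follow another distribution $q$, and the task is to locate these few. For unknown distributions on a finite alphabet, Li, Nitinawarat and Veeravalli gave fixed sample size tests [6] and sequential tests [7]. Zou *et al.* [12] treated general alphabets at a fixed sample size, using the maximum mean discrepancy (MMD) of Gretton *et al.* [4].

Sreenivasan and Bhashyam [10] introduced the sequential MMD tests studied here. Their analysis splits the error probability at a deterministic time that depends on the threshold. It handles the expected delay separately, through almost sure convergence and uniform integrability. Later analyses of sequential clustering [2], [9] use the same split. Zhu and Zhou [11] analyze a different sequential test, with constant thresholds and a prescribed minimum sample size. We know of no earlier simplification of the proof in [10].

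In this letter, we prove Theorems 1–4 of [10], with the original constants, from one estimate that involves neither the threshold nor the stopping time. For each $\varepsilon>0$, every MMD estimate at every time $n$ lies within $\varepsilon+R/n$ of its mean, where $R$ is a single random variable with an exponential moment. The rest is algebra. For instance, with one anomaly, threshold $C/n$ and a suitable $\varepsilon$, the test can err only if $R>C/2$.

The largest excess over a linear boundary is a classical object for random walks; see Chow and Lai [3] and Kao [5]. Bounded differences are likewise a standard tool for MMD estimates [4], [11], [12]. Our contribution is to reduce the whole analysis of these tests to that excess.

## II. Problem Statement

There are $S\ge3$ independent streams.¹ Stream $i$ consists of i.i.d. samples $x_{i1},x_{i2},\ldots$, with law $q$ if $i\in\mathscr I$ and law $p$ otherwise. The set $\mathscr I$ and both laws are unknown. At each time, a test sees one new sample from every stream. It stops at a time $N$ and returns a set $\delta$. We write $P_{\max}$ for the largest value of $\mathbb P_{\mathscr I}[\delta\ne\mathscr I]$ over the admissible sets $\mathscr I$. Logarithms are natural, and $\log(1/0)=\infty$.

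Fix a measurable positive definite kernel $k$ with $0\le k\le K$. For independent $X,X'\sim p$ and $Y,Y'\sim q$, the squared MMD is [4, Lemma 6]
$$\Delta=\mathbb E\,k(X,X')+\mathbb E\,k(Y,Y')-2\,\mathbb E\,k(X,Y).$$
As in [10], we assume throughout that $\Delta>0$. For a characteristic kernel, such as the Gaussian kernel, this holds whenever $p\ne q$.

For $n\ge2$ and $i\neq j$, the estimate denoted $M_u^2(i,j,n)$ in [10] is
$$U_n(i,j)=\frac1{n(n-1)}\sum_{\substack{l,m\le n\\ l\ne m}}\big[k(x_{il},x_{im})+k(x_{jl},x_{jm})-k(x_{il},x_{jm})-k(x_{im},x_{jl})\big].\tag{1}$$
It satisfies $|U_n(i,j)|\le2K$. Its mean $\Delta_{ij}$ equals $\Delta$ if exactly one of $i,j$ is anomalous, and equals $0$ otherwise.

¹ The proof of consistency in [10] also uses a third stream. With two streams and one anomaly, exchanging $p$ and $q$ exchanges the hypotheses, so no test is universally consistent. Theorem 1 and the limit in Theorem 3 do hold for $S=2$, with the proofs below, since then $\Gamma_n=U_n(1,2)$ and Lemma 2(b) is immediate.

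## III. Nonparametric Sequential Tests

Let $1\le A<S/2$, and let $\mathscr S_A$ be the family of nonempty sets of at most $A$ streams. Define
$$\Gamma_n=\max_{\mathscr A\in\mathscr S_A}\ \min_{i\in\mathscr A,\ j\notin\mathscr A}U_n(i,j),\tag{2}$$
and let $\hat{\mathscr I}_n$ be a maximizing set, with ties broken by any fixed rule. Given $C,\alpha>0$ and a time-out $T_0$, the test of [10] is
$$\tilde N=\inf\{n\ge2:\Gamma_n>C/n^\alpha\},\qquad N=\min\{\tilde N,T_0\},\qquad 
\delta=\begin{cases}\hat{\mathscr I}_{\tilde N},&\tilde N<T_0,\\ \varnothing,&\text{otherwise.}\end{cases}\tag{3}$$
The theorems below are numbered as in [10]. All limits are taken with $p,q,k$ and $S$ fixed.

### A. Exactly one anomaly

Here $\mathscr I=\{i\}$ for some $i$, and we write $\mathbb P_i$ and $\mathbb E_i$. The test NP-SEQ-1 uses $A=1$, $\alpha=1$ and $T_0=\infty$.

*Theorem 1:* For every $C>0$ and every $i$, NP-SEQ-1 satisfies $\mathbb P_i[N<\infty]=1$.

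*Proof:* See Section VI-B. ∎

*Theorem 2:* For NP-SEQ-1, $P_{\max}\to0$ as $C\to\infty$. More precisely,
$$\liminf_{C\to\infty}\frac1C\log\frac1{P_{\max}}\ge\frac{\Delta}{32K^2}.\tag{4}$$

*Proof:* See Section VI-C. ∎

*Remark 1:* As noted in [10], termination and consistency hold for every $\alpha>0$ when $T_0=\infty$. Section VI-C covers this as well.

*Theorem 3:* For NP-SEQ-1 and every $i$,
$$\lim_{C\to\infty}\mathbb E_i\left|\frac NC-\frac1\Delta\right|=0,$$
and, as $C\to\infty$,
$$\mathbb E_i[N]\le\frac{32K^2}{\Delta^2}\,\log\frac1{P_{\max}}\;(1+o(1)).\tag{5}$$

*Proof:* See Section VI-D. ∎

The test does not depend on $p$ or $q$, so (5) is universal exponential consistency in the sense of [7], [10].

### B. At most $A$ anomalies

Now $\mathscr I$ is any set of at most $A$ streams, possibly empty. The test NP-SEQ-UA uses $\alpha=1/2$ and $T_0=\lceil BC^2\rceil$ for a constant $B$.

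*Theorem 4:* If $B>1/\Delta^2$, then NP-SEQ-UA satisfies $P_{\max}\to0$ as $C\to\infty$.

*Proof:* See Section VI-E. ∎

The condition in [10] is $BC^2\ge\lceil4C^2/\Delta^2\rceil+1$. It implies $B>4/\Delta^2$, so Theorem 4 contains the original statement. In both versions, choosing $B$ requires a lower bound on $\Delta$.

## IV. Comparison of Proofs and Bounds

The table shows what takes the place of each step in [10]. Here $R$ is the excess defined in (7).

| Result | Argument in [10] | Argument here |
|---|---|---|
| Theorem 1 | Tail bound for $N$ beyond a cut-off $n_0(C)$ | $N$ lies between two affine functions of $R$ |
| Theorem 2 | Split at $n_0(C)$, bound two sums, match their exponents | An error forces $R>C/2$ |
| Theorem 3 | Borel–Cantelli, divergence of $N$, uniform integrability of $N/C$ | Take expectations in the bounds from Theorem 1 |
| Theorem 4 | Three probability estimates, two by repeating earlier proofs | An error forces $R\ge\kappa C^2$ |

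The shortening does not come from a stronger concentration inequality. Our input at a fixed time has the same exponent as the Hoeffding bound used in [10].

The constant in (5) can also be reduced. The next result is an addition and plays no part in the proofs of Theorems 1–4.

*Proposition 5:* For NP-SEQ-1, the right side of (4) can be replaced by $1/(2K)$, and the constant $32K^2/\Delta^2$ in (5) by $2K/\Delta$.

*Proof:* See Section VI-F. ∎

The delay bound improves by the factor $16K/\Delta$, which is at least $8$ because $\Delta\le2K$.

## V. Summary and Future Work

The guarantees of [10] follow from an exponential moment for one random variable, together with the stability of a max-min under small perturbations. The clustering tests of [2], [9] also compare estimated distances with a decreasing threshold, and a similar reduction may shorten their analysis. We have not determined the exact error exponent of NP-SEQ-1.

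## VI. Appendix

We use the bounded differences inequality [8] in its moment generating form [1, proof of Thm. 6.2]. Let $f$ be a measurable function of finitely many independent variables, and suppose that changing the $t$-th variable alters $f$ by at most $c_t$. Then
$$\mathbb E\,e^{\theta(f-\mathbb Ef)}\le\exp\Big(\frac{\theta^2}{8}\sum_t c_t^2\Big)\qquad\text{for all }\theta\in\mathbb R.\tag{6}$$

### A. The largest excess

Fix the true set $\mathscr I$. For $\varepsilon>0$, let
$$R=\sup_{n\ge2}\ \max_{i<j}\ \big(n\,|U_n(i,j)-\Delta_{ij}|-\varepsilon n\big)^+.\tag{7}$$
This variable depends on $\varepsilon$, but not on $C$, $\alpha$ or $T_0$.

*Lemma 1:* If $0<\theta<\varepsilon/(4K^2)$, then $\mathbb E\,e^{\theta R}\le M$ for a finite constant $M$ independent of $\mathscr I$. In particular, $\mathbb E R<\infty$ and $\mathbb P[R\ge r]\le Me^{-\theta r}$.

*Proof:* A given sample appears in $2(n-1)$ summands of (1). In each, it enters through a difference of two kernel values, which lies in $[-K,K]$. Changing that sample therefore alters $nU_n(i,j)$ by at most $4K$. There are $2n$ samples, so (6) gives
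$$\mathbb E\,e^{\pm\theta n(U_n(i,j)-\Delta_{ij})}\le e^{4K^2\theta^2n}.$$
Bounding the supremum of the exponentials by their sum over times, pairs and signs, we get
$$\mathbb E\,e^{\theta R}\le1+S^2\sum_{n\ge2}e^{-\theta(\varepsilon-4K^2\theta)n}=:M<\infty.\qquad∎$$

*Lemma 2:* On every sample path and for every $n\ge2$:

(a) if $\hat{\mathscr I}_n\ne\mathscr I$, then $n\Gamma_n\le\varepsilon n+R$;

(b) if $\mathscr I\ne\varnothing$, then $|n\Gamma_n-\Delta n|\le\varepsilon n+R$.

*Proof:* Every $\mathscr A\in\mathscr S_A$ other than $\mathscr I$ separates two streams with the same law. Indeed, if $\mathscr A$ contains a typical stream, pair it with a stream outside $\mathscr A\cup\mathscr I$, which exists because $2A<S$. Otherwise $\mathscr A\subsetneq\mathscr I$, and $\mathscr A$ separates two anomalous streams.

Hence $\min_{i\in\mathscr A,\,j\notin\mathscr A}\Delta_{ij}$ is $\Delta$ for $\mathscr A=\mathscr I$ and $0$ for every other $\mathscr A$. By (7), replacing each $\Delta_{ij}$ by $U_n(i,j)$ moves each of these minima by at most $\varepsilon+R/n$. Taking $\mathscr A=\hat{\mathscr I}_n$ gives (a), and maximizing over $\mathscr A$ gives (b). ∎

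### B. Proof of Theorem 1

Take $0<\varepsilon<\Delta$. By Lemma 2(b), the stopping condition $n\Gamma_n>C$ holds at every $n\ge2$ with $(\Delta-\varepsilon)n-R>C$, and it can hold only if $(\Delta+\varepsilon)n+R>C$. Therefore
$$\frac{C-R}{\Delta+\varepsilon}\le N\le2+\frac{C+R}{\Delta-\varepsilon}.\tag{8}$$
By Lemma 1, the right side is almost surely finite. ∎

### C. Proof of Theorem 2

Take $\varepsilon=\Delta/4$. If the test stops with a wrong decision, both parts of Lemma 2 apply at time $N$:
$$3\varepsilon N-R\le N\Gamma_N\le\varepsilon N+R,\qquad\text{so}\qquad\varepsilon N\le R.\tag{9}$$
The stopping condition now gives
$$C<N\Gamma_N\le\varepsilon N+R\le2R.$$
By Lemma 1, $P_{\max}\le Me^{-\theta C/2}$ for each $0<\theta<\Delta/(16K^2)$. Letting $C\to\infty$ and then $\theta\uparrow\Delta/(16K^2)$ proves (4). ∎

For Remark 1, let $\alpha>0$ be arbitrary. The test stops almost surely because $\liminf_n\Gamma_n\ge3\varepsilon>0$ by Lemma 2(b). On an error, (9) still holds, and $C/N^\alpha<\Gamma_N\le2K$. Thus $R\ge\varepsilon(C/2K)^{1/\alpha}$, an event whose probability tends to $0$ as $C\to\infty$.

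### D. Proof of Theorem 3

For $0<\varepsilon<\Delta$, the bounds (8) give
$$\left|\frac NC-\frac1\Delta\right|\le\frac{\varepsilon}{\Delta(\Delta-\varepsilon)}+\frac1C\left(2+\frac R{\Delta-\varepsilon}\right).$$
Take expectations, let $C\to\infty$ using $\mathbb E_iR<\infty$, and then let $\varepsilon\downarrow0$. This proves the limit. In particular, $\mathbb E_i[N]=(1+o(1))\,C/\Delta$, which together with (4) gives (5). ∎

### E. Proof of Theorem 4

Put $b=B^{-1/2}<\Delta$, and take $0<\varepsilon<\min\{b,\Delta-b\}$. An error is of one of two kinds.

*The test returns a wrong nonempty set.* This includes false alarms. At $n=\tilde N<BC^2$ we have $b<C/\sqrt n<\Gamma_n\le2K$, and so $n>C^2/(4K^2)$. Lemma 2(a) gives
$$R\ge(b-\varepsilon)n\ge(b-\varepsilon)\,\frac{C^2}{4K^2}.$$

*The test returns $\varnothing$ although $\mathscr I\ne\varnothing$.* For large $C$, the deterministic time $n=T_0-1$ is at least $2$, and $\Gamma_n\le C/\sqrt n$ at that time. Lemma 2(b) gives
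$$R\ge n\Big(\Delta-\varepsilon-\frac C{\sqrt n}\Big)=\big(\Delta-\varepsilon-b+o(1)\big)BC^2.$$

Hence there is a constant $\kappa>0$ such that, for all large $C$, every error forces $R\ge\kappa C^2$. By Lemma 1, $P_{\max}\le Me^{-\theta\kappa C^2}\to0$. ∎

This completes the proof of the theorems of [10].

### F. Proof of Proposition 5

We first derive a bound of the type in [4, Thms. 7 and 8]. Let streams $i$ and $j$ have the same law. In the reproducing kernel Hilbert space of $k$, put
$$\xi_l=k(x_{il},\cdot)-k(x_{jl},\cdot),\qquad V=n^{-1/2}\Big\|\sum_{l\le n}\xi_l\Big\|.$$
By the Cauchy–Schwarz inequality, $\sum_{l\le n}\|\xi_l\|^2\ge V^2$. Hence
$$n(n-1)U_n(i,j)=nV^2-\sum_{l\le n}\|\xi_l\|^2\le(n-1)V^2.$$

We have $\|k(x,\cdot)-k(y,\cdot)\|^2\le2K$ for all $x,y$, and $\mathbb E\langle\xi_l,\xi_m\rangle=0$ for $l\ne m$. It follows that $\mathbb EV\le\sqrt{2K}$, and that changing one of the $2n$ samples alters $V$ by at most $\sqrt{2K/n}$. For $C\ge2K$, Markov's inequality and (6) with $\theta=(\sqrt C-\sqrt{2K})/K$ give
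$$\mathbb P[nU_n(i,j)>C]\le\mathbb P[V>\sqrt C]\le e^{-(\sqrt C-\sqrt{2K})^2/(2K)}.$$

By the proof of Lemma 2, a wrong decision at time $n$ requires $nU_n(i,j)>C$ for some pair with the same law. Also, (8) and Lemma 1 give $\mathbb P_{\mathscr I}[N>C^2]\le e^{-\kappa'C^2}$ for some $\kappa'>0$ and all large $C$. Therefore
$$P_{\max}\le S^2C^2\,e^{-(\sqrt C-\sqrt{2K})^2/(2K)}+e^{-\kappa'C^2}.$$
This proves the first claim. The second follows from $\mathbb E_i[N]=(1+o(1))\,C/\Delta$. ∎
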